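# A Short Proof of a Corrected Error Bound for K-Approval Votes in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim, Lee and Jung stated an exponential error bound for an iterative algorithm that aggregates K-approval votes. Their theorem is false as printed, so it cannot be proved at full strength. For binary tasks it promises an error that no estimator attains, and for large K no change of its numerical constants repairs it. We prove a corrected bound of the same form, for the same algorithm and model and for all parameter values. The proof is a short induction on one inequality with one scalar parameter. A variant gives the binary theorem of Karger, Oh and Shah with a better constant. The corrected threshold contains an extra factor of order K, and no smaller power of K suffices in general.

**Keywords:** crowdsourcing; approval voting; message passing; concentration inequalities

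## 1. Introduction

In K-approval voting, a worker answers a question with $D$ alternatives by marking $K$ of them. Workers differ in reliability, so a good aggregation rule has to learn whom to trust. Kim, Lee and Jung [1] proposed a message-passing algorithm for this purpose. Their main theorem bounds its average error by a term exponential in the number of workers per task, plus a term that accounts for short cycles in the assignment graph.

That theorem is incorrect, and we give two counterexamples. What we prove is therefore a corrected statement, Theorem 1, and not the printed inequality. It needs no additional assumption on the workers, the degrees, the number of iterations or the pair $(D,K)$.

The proof is short because of its induction hypothesis. We bound the exponential moment of a worker message multiplied by an *arbitrary small function of that worker's response*. One choice of the function advances the induction, and another gives the error bound. Vector-valued task messages need no analysis, and no coupled recursions have to be solved. The only outside result used in the proof is Hoeffding's lemma.

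Section 2 reviews earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 states and proves the bound, Section 6 gives the counterexamples, and Section 7 concludes. Appendix A contains optional refinements.

## 2. Related Work

The closest proof is that of Karger, Oh and Shah [2], who introduced the algorithm for binary tasks. They reduce to a tree and derive recursions for the moment generating functions of both kinds of message. An auxiliary estimate controls an average of high powers of these functions. They then solve for a mean and a variance parameter and check that the Chernoff parameter is admissible. Lee et al. [3] extended the algorithm to single votes among $D$ alternatives, and the argument in [1] follows the plan of [2].

We take from [2] the reduction to a tree, the use of sub-Gaussian bounds on a restricted interval, and the quadratic estimate of the exponential. Our first counterexample uses their spammer–hammer lower bound. The simplification comes from the stronger induction hypothesis, which lets us condition on a worker's other responses and removes the average of powers.

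Related estimates occur in clustering. Saade et al. [4] adapted the method of [2] to bounded scalar weights and kept track of their second moment, as we do for vector responses. Cai, Liang and Rakhlin [5] proved concentration of linearized messages on partially labeled broadcasting trees.

## 3. Setup

### 3.1. Problem Definition

There are $m$ tasks of degree $l\ge2$ and $n$ workers of degree $r\ge2$, with $ml=nr$. The assignment graph follows the pairing model: task half-edges are matched uniformly at random with worker half-edges. We write $\partial$ for neighborhoods, $\hat l=l-1$ and $\hat r=r-1$.

Task $i$ has a fixed correct answer $t_i\in\{1,\dots,D\}$. The average error of the estimates $\hat t_i$ is

$$P_{\rm err}=\frac1m\sum_{i=1}^m\mathbb P(\hat t_i\ne t_i).$$

### 3.2. Worker Model

Fix $1\le K<D$. The reliabilities $p_j\in[0,1]$ are i.i.d. and independent of the graph. Given the graph and the reliabilities, the responses on different edges are independent.

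The response $A_{ij}\in\{0,1\}^D$ is the indicator vector of a $K$-set. With probability $p_j$, this set is uniform among those containing $t_i$. Otherwise it is uniform among those omitting $t_i$.

## 4. Algorithm

The algorithm of [1] starts from independent messages $y^{(0)}_{j\to i}\sim\mathcal N(1,1)$ and computes

$$x^{(k)}_{i\to j}=\frac1K\sum_{j'\in\partial i\setminus j}A_{ij'}\,y^{(k-1)}_{j'\to i},\qquad 
y^{(k)}_{j\to i}=\frac1K\sum_{i'\in\partial j\setminus i}\Big\langle A_{i'j}-\frac KD\mathbf 1,\;x^{(k)}_{i'\to j}\Big\rangle .\tag{1}$$

The estimate after $k$ iterations is the index of a largest coordinate of

$$x_i=\frac1K\sum_{j\in\partial i}A_{ij}\,y^{(k-1)}_{j\to i}.$$

The worker update displayed in [1] has $x^{(k-1)}$, which is undefined for $k=1$. We use the indexing of their analysis, Equation (A2) of [1], which is also that of [2].

## 5. Analysis of the Algorithm

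### 5.1. Quality of Workers

For a worker of reliability $p$, put

$$\theta=\frac D{D-1}\Big(p-\frac KD\Big)\in[-1,1],\qquad \mu=\mathbb E\theta,\qquad s=\mathbb E\theta^2 .$$

As in [1], we assume $\mu>0$. The quality used there is $q=\mathbb E[\theta^2+\theta^4]$, so $s\le q\le2s$.

### 5.2. Bound on the Average Error Probability

Theorem 1 of [1] uses the parameters

$$T=\frac{32}{25}\Big(\frac{D-1}{D-K}\Big)^2q^2\hat l\hat r,\qquad
\sigma_k^2=\frac{2q}{\mu^2T^{k-1}}+\frac58\Big(1+\frac5{16}\Big(\frac D{D-1}\Big)^2\frac1{q\hat r}\Big)\sum_{h=0}^{k-2}T^{-h}.\tag{2}$$

It asserts that, if $\mu>0$ and $T>1$, then for all correct answers

$$P_{\rm err}\le(D-1)e^{-lq/(2\sigma_k^2)}+\frac{3lr}m(\hat l\hat r)^{2k-2}.\tag{3}$$

Section 6 disproves this assertion. For the corrected bound, set

$$\kappa=\frac{K(D-K)}{D-1},\qquad \gamma=\frac14\Big(\frac D{D-1}\Big)^2,\qquad \delta_k=\frac{2lr}m\sum_{h=0}^{k-1}(\hat l\hat r)^{2h},$$

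and replace $T$ and $\sigma_k^2$ by

$$\tau=\frac{s^2\hat l\hat r}{\kappa},\qquad
\rho_k=\frac{3s}{\mu^2\tau^{k-1}}+\Big(3+\frac\gamma{s\hat r}\Big)\sum_{h=0}^{k-2}\tau^{-h}.\tag{4}$$

**Theorem 1.** *Let $1\le K<D$, $l,r\ge2$ and $\mu>0$. For all correct answers and every $k\ge1$, the estimate after $k$ iterations satisfies*

$$P_{\rm err}\le(D-1)e^{-ls/(2\rho_k)}+\delta_k.\tag{5}$$

Unless $l=r=2$, summing the geometric series shows that $\delta_k$ is smaller than the last term of (3).

### 5.3. Proof of Theorem 1

We reduce to a tree, compute two moments of a response, and then run the induction.

**Lemma 1.** *The ball of radius $2k-1$ around a given task fails to be a tree with probability at most $\delta_k$.*

*Proof.* Assume $\delta_k<1$ and put $b=\hat l\hat r$. Reveal the pairing breadth first, stopping at the first cycle. The full tree has worker generations of size $lb^h$ for $0\le h<k$, and task generations of size $(l/\hat l)b^h\le2b^h$ for $1\le h<k$. It has at most $2l\sum_{h<k}b^h<ml/2$ edges, so at least $ml/2$ half-edges always remain free on each side.

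A pairing closes a cycle only by hitting a node already found in the generation being built. A generation of $N$ nodes of degree $d$ thus contributes probability at most $\sum_{a<N}2ad/(ml)\le N^2d/(ml)$. For either kind of generation this is at most $lrb^{2h}/m$. Sum over the generations. □

For a response $A$ to a task with answer $t$, let $e_t$ be the $t$-th standard basis vector and define

$$B=\sqrt{\tfrac D{D-1}}\Big(A-\frac KD\mathbf 1\Big),\qquad u=\sqrt{\tfrac D{D-1}}\Big(e_t-\frac1D\mathbf 1\Big).$$

Then $\|u\|=1$ and $\|B\|^2=\kappa$. The variable $\langle B,u\rangle=\frac D{D-1}(A(t)-\frac KD)$ has conditional mean $\theta$. Its two values lie in $[-1,1]$ and differ by $2\sqrt\gamma$.

**Lemma 2.** *For every $a\in\mathbb R^D$, we have $\mathbb E[\langle a,B\rangle\mid\theta]=\langle a,u\rangle\theta$ and $\mathbb E[\langle a,B\rangle^2\mid\theta]\le\|a\|^2$.*

*Proof.* Decompose $a=\langle a,u\rangle u+w+c\mathbf 1$ orthogonally. Then $w(t)=0$, the coordinates of $w$ sum to zero, and $\langle\mathbf 1,B\rangle=0$. Given $\theta$ and $A(t)$, the other coordinates of $B$ are exchangeable. So $\langle w,B\rangle$ has conditional mean zero and conditional second moment

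$$\tfrac12\|w\|^2\,\mathbb E\big[(B(d)-B(d'))^2\mid\theta,A(t)\big]\le\|w\|^2,$$

where $d,d'$ are distinct wrong answers. (If $D=2$, then $w=0$.) Both claims follow, because $\langle B,u\rangle$ is a function of $A(t)$, is bounded by 1, and has conditional mean $\theta$. □

Now condition on a graph in which the ball is a tree. Substitute the first update of (1) into the second. Up to a positive factor depending only on the iteration, $y^{(k-1)}_{j\to i}$ equals the message $Y^{(k)}_{j\to i}$ defined by

$$Y^{(1)}_{j\to i}=\frac s\mu\,y^{(0)}_{j\to i},\qquad
Y^{(k+1)}_{j\to i}=\frac1{s\hat l\hat r}\sum_{i'\in\partial j\setminus i}\ \sum_{j'\in\partial i'\setminus j}\langle B_{i'j},B_{i'j'}\rangle\,Y^{(k)}_{j'\to i'}.\tag{6}$$

We consider only the messages that enter the estimate at the root. Given $\theta_j$, such a message from $j$ to $i$ is independent of $A_{ij}$. Note also that (4) is equivalent to

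$$\rho_1=\frac{3s}{\mu^2},\qquad\rho_{k+1}=\frac{\rho_k}\tau+\frac\gamma{s\hat r}+3 .$$

We use two elementary inequalities. Hoeffding's lemma [6] says that $\log\mathbb Ee^Z\le\mathbb EZ+L^2/8$ if $Z$ lies in an interval of length $L$. Also,

$$\log\mathbb Ee^Z\le\mathbb EZ+\tfrac23\mathbb EZ^2\qquad\text{if }|Z|\le\tfrac34,\tag{7}$$

since $e^z-1-z\le\frac{z^2}2\sum_{h\ge0}(|z|/3)^h\le\frac23z^2$ in this range.

**Lemma 3.** *Let $W$ be a function of $A_{ij}$, and let $\alpha,\beta$ be constants, such that*

$$|W|\le1/\rho_k,\qquad\mathbb E[W\mid\theta_j]=\alpha\theta_j,\qquad\mathbb E[W^2\mid\theta_j]\le\beta .$$

*Then*

$$\log\mathbb E\exp\big(WY^{(k)}_{j\to i}\big)\le s\alpha+\tfrac12s\rho_k\beta.\tag{8}$$

*Proof.* For $k=1$, put $g=s/\mu$. Integrating out the Gaussian gives $\mathbb Ee^{WY^{(1)}}=\mathbb Ee^Z$ with $Z=gW+\frac12g^2W^2$. Since $g|W|\le\mu/3\le\frac13$, we have $|Z|\le\frac76g|W|<\frac34$. By (7),

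$$\log\mathbb Ee^Z\le s\alpha+\big(\tfrac12+\tfrac{49}{54}\big)g^2\beta\le s\alpha+\tfrac12s\rho_1\beta .$$

Assume the lemma for $k$. Write $Y=Y^{(k+1)}_{j\to i}$ and $\theta=\theta_j$, and let $|\lambda|\le\tau/\rho_k$. Condition on $\theta$ and on the responses $B_{i'j}$ for $i'\in\partial j\setminus i$. By (6), $\lambda Y$ is then a sum of $\hat l\hat r$ independent terms $W'Y^{(k)}_{j'\to i'}$, where

$$W'=\frac{\lambda\langle B_{i'j},B_{i'j'}\rangle}{s\hat l\hat r},\qquad |W'|\le\frac{|\lambda|\kappa}{s\hat l\hat r}=\frac{|\lambda|s}\tau\le\frac1{\rho_k}.$$

The conditioning does not change the law of $(\theta_{j'},A_{i'j'},Y^{(k)}_{j'\to i'})$. By Lemma 2, the induction hypothesis applies to $W'$ with

$$\alpha'=\frac{\lambda\langle B_{i'j},u_{i'}\rangle}{s\hat l\hat r},\qquad\beta'=\frac{\lambda^2\kappa}{(s\hat l\hat r)^2}=\frac{\lambda^2}{\tau\hat l\hat r}.$$

Multiply the resulting bounds. Then apply Hoeffding's lemma to the $\hat r$ variables $\langle B_{i'j},u_{i'}\rangle$, which are independent given $\theta$. This yields

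$$\mathbb E[e^{\lambda Y}\mid\theta]\le e^{s\rho_k\lambda^2/(2\tau)}\,\mathbb E\Big[\exp\Big(\frac\lambda{\hat r}\sum_{i'}\langle B_{i'j},u_{i'}\rangle\Big)\Bigm|\theta\Big]\le e^{\lambda\theta+v\lambda^2/2},\tag{9}$$

where $v=s\rho_k/\tau+\gamma/\hat r=s(\rho_{k+1}-3)$.

Now let $W$ satisfy the hypotheses for $k+1$. It is independent of $Y$ given $\theta$, and $|W|\le1/\rho_{k+1}\le\tau/\rho_k$. So (9) with $\lambda=W$ gives $\mathbb Ee^{WY}\le\mathbb Ee^Z$, where $Z=\theta W+\frac12vW^2$. Since $v|W|\le s\le1$ and $|W|\le\frac13$,

$$|Z|\le|W|\big(|\theta|+\tfrac s2\big)\le\tfrac12,\qquad\mathbb EZ^2\le\beta\,\mathbb E\big(|\theta|+\tfrac s2\big)^2\le\tfrac94s\beta .$$

By (7), $\log\mathbb Ee^Z\le s\alpha+\frac12(v+3s)\beta$, which is (8) for $k+1$. □

To finish, let $i$ be the root and let $d\ne t_i$. For $j\in\partial i$, take

$$W_j=\frac{A_{ij}(d)-A_{ij}(t_i)}{\rho_k}.$$

By Lemma 2, we may apply Lemma 3 with $\alpha=-1/\rho_k$ and $\beta=1/\rho_k^2$. The $l$ branches at the root are independent, so Markov's inequality gives

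$$\mathbb P\big(x_i(d)\ge x_i(t_i)\big)\le\prod_{j\in\partial i}\mathbb E\exp\big(W_jY^{(k)}_{j\to i}\big)\le e^{-ls/(2\rho_k)}.$$

A union bound over the $D-1$ wrong answers, together with Lemma 1, proves Theorem 1. □

### 5.4. Phase Transition

If $\tau>1$, then

$$\lim_{k\to\infty}\rho_k=\Big(3+\frac\gamma{s\hat r}\Big)\frac\tau{\tau-1},$$

whereas $\rho_k\to\infty$ if $\tau\le1$. Thus $\tau$ plays the role intended for $T$. For $D\ge2K$, the ratio $T/\tau$ lies between $K$ and $11K$. Proposition 2 below shows that this power of $K$ cannot be lowered in general.

## 6. Counterexamples

### 6.1. Binary Tasks

**Proposition 1.** *Let $D=2$, $K=1$, $l=r=25$, $k=2$ and $m=n\ge10^{18}$. Let $p_j$ equal $1$ or $\frac12$ with equal probability. Then $\mu>0$ and $T>1$, but no estimator satisfies (3) for all correct answers.*

*Proof.* Here $\mu=\frac12$, $q=1$, $T=737.28$ and

$$\sigma_2^2=\frac8T+\frac58\Big(1+\frac5{96}\Big)<0.66841 .$$

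The right side of (3) is therefore less than $e^{-18.7}+7\cdot10^{-10}<10^{-8}$.

Draw the correct answers independently and uniformly. With probability at least $2^{-25}$, all workers of task $i$ have $p_j=\frac12$. On this event the data are independent of $t_i$. So the error of any estimator, averaged over the correct answers, is at least $2^{-26}>1.4\cdot10^{-8}$. □

One faulty step in [1] is the second inequality of its Equation (A8). With $f=\theta^2$, that step has the form

$$0.764\,x\,\mathbb Ef+x^2\,\mathbb Ef^2\le\tfrac45x\,(\mathbb Ef+\mathbb Ef^2).$$

This fails for every $x<0$, which is the sign needed for the Chernoff bound.

### 6.2. Many Approvals

**Proposition 2.** *Let $D=2K$, $k=2$ and $p_j=1$ for all $j$. Let $K\to\infty$ with $l=\lceil\log^2K\rceil$ and $r=\lceil K/l^3\rceil$, and take $m$ so large that $\delta_2\to0$. Then the algorithm has $\liminf P_{\rm err}\ge\frac12$.*

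*However, $T\to\infty$ and the right side of (3) tends to zero. This remains so if the numerical coefficients in (2) and (3) are replaced by any positive constants and $T$ is divided by $K^a$, for any fixed $a<1$.*

*Proof.* Both $\mu$ and $q$ stay between positive constants, and $\hat l\hat r\sim K/\log^4K$. In every version described, the threshold parameter therefore tends to infinity and $\sigma_2^2=O(1)$. The first term of (3) is then $O(Ke^{-c\log^2K})$ for some $c>0$, and both terms tend to zero.

For the lower bound, condition on a tree around task $i$ and fix $d\ne t_i$. Up to a positive factor, $x_i(t_i)-x_i(d)$ equals

$$\sum_{j\in\partial i:\,A_{ij}(d)=0}\ \sum_{i'\in\partial j\setminus i}\ \sum_{j'\in\partial i'\setminus j}\Big(\langle A_{i'j},A_{i'j'}\rangle-\frac K2\Big)y^{(0)}_{j'\to i'}.$$

The number $N$ of terms depends only on the responses at the root. It satisfies $N\le l^2r=o(K)$. Also $N\to\infty$ in probability, since each $j$ omits $d$ with probability at least $\frac12$.

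Whatever the value of $A_{i'j}$, the variable $\langle A_{i'j},A_{i'j'}\rangle-1$ is hypergeometric, with $K-1$ draws from $2K-1$ items of which $K-1$ are marked. The terms are therefore i.i.d. and independent of $N$. They have mean $K/(4K-2)\le\frac12$ and variance asymptotic to $K/4$. Their third absolute moment is $O(K^{3/2})$, because this hypergeometric variable deviates from its mean by $z$ or more with probability at most $2e^{-2z^2/(K-1)}$ [6].

By the Berry–Esseen theorem, given $N\ge1$, the sum is negative with probability

$$\Phi\big(-O(\sqrt{N/K})\big)+O(N^{-1/2}),$$

where $\Phi$ is the standard normal distribution function. Hence $d$ beats the correct answer with probability tending to $\frac12$. □

The entropy-based quality in Equation (3) of [1] equals $\log2$ in this example. Reading $q$ as that quantity does not rescue the printed theorem either.

## 7. Conclusions

The error bound printed in [1] is false, but a bound of the same form follows from the single inequality (8). In general the threshold must be divided by a factor of order $K$, up to lower-order factors. We do not claim that all constants in (4) are optimal, or that the factor $K$ is needed when $K$ is much smaller than $D$.

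## Appendix A

These refinements are not needed for Theorem 1.

### Appendix A.1. Single Votes and the Binary Theorem

*Inequality (5) also holds with*

$$\tau=\frac{s^2\hat l\hat r}{\kappa^2},\qquad\rho_k=\frac{2s}{\mu^2\tau^{k-1}}+\Big(\frac43+\frac\gamma{s\hat r}\Big)\sum_{h=0}^{k-2}\tau^{-h}.$$

*Proof.* Restrict Lemma 3 to functions with $W^2\le\beta$ pointwise. This covers the functions $W_j$ at the root. With the new $\tau$, it also covers $W'$ with $\beta'=\lambda^2/(\tau\hat l\hat r)$, and $|W'|\le|\lambda|/\tau$ still holds because $\kappa\ge1$.

For $k=1$, Hoeffding's lemma gives $\log\mathbb Ee^{gW+g^2W^2/2}\le s\alpha+g^2\beta$, as required. In the induction step, (9) follows as before, now with $v=s(\rho_{k+1}-\frac43)$. Since $|W|\le\frac34$, applying (7) to $\theta W$ gives

$$\log\mathbb Ee^{\theta W+vW^2/2}\le\tfrac12v\beta+s\alpha+\tfrac23s\beta=s\alpha+\tfrac12s\rho_{k+1}\beta.\qquad\square$$

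For $K=1$ we have $\kappa=1$, so this improves (4). For $D=2$ it gives Theorem 2.1 of [2], with $\frac43$ in place of the constant $3$ in the effective variance. For $k=1$ and every $(D,K)$ it gives the printed bound (3).

### Appendix A.2. The Best Constant for Large Worker Degree

*For $k\ge2$, Theorem 1 holds with $\rho_k-2$ in place of $\rho_k$.*

*Proof.* At the root, put $\xi=A_{ij}(t_i)-A_{ij}(d)$ and $\lambda=1/(\rho_k-2)\le\min\{1,\tau/\rho_{k-1}\}$. By convexity,

$$\mathbb E[e^{-\lambda\theta\xi}\mid\theta]\le\cosh(\lambda\theta)-\theta\sinh(\lambda\theta)\le1-\lambda\theta^2+\tfrac12\lambda^2\theta^2,$$

because all higher powers of $\theta$ have nonpositive coefficients. Using (9) with $v=s(\rho_k-3)$, we obtain

$$\log\mathbb Ee^{-\lambda\xi Y^{(k)}}\le-\lambda s+\tfrac12\lambda^2(s+v)=-\frac s{2(\rho_k-2)}.$$

Conclude as in Section 5.3. □

As $r\to\infty$, the resulting exponent tends to $ls/2$, whereas (3) claims $4lq/5$. The coefficient $\frac12$ is best possible. Indeed, for $D=2$, identical workers and uniform answers, majority voting is optimal. Its error is $(1-s)^{l/2+o(l)}$, and $-\log(1-s)\sim s$ as $s\to0$.

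### Appendix A.3. Few Approvals

*For $D\ge3$, Theorem 1 holds with $\tau=s^2\hat l\hat r/\nu$, where $\nu=\max\{s\kappa,\ 1+\kappa^2/(D-2)\}$.*

*Proof.* The bounds on $W'$ need only $\nu\ge s\kappa$ and $\nu\ge\mathbb E[\langle a,B\rangle^2\mid\theta]$ for every possible value $a$ of $B$. In the proof of Lemma 2, the second moment of $\langle w,B\rangle$ is a constant multiple of $\|w\|^2$ on a space of dimension $D-2$. Taking the trace bounds this constant by $\kappa/(D-2)$. Finally, $|\langle a,u\rangle|\le1$ and $\|w\|^2\le\kappa$. □

If $K^2\le D$ and $s\le1/K$, then $\nu\le3$. In this range the threshold parameter of [1] is recovered up to an absolute constant.
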